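# Admissibility of ridge estimators in logistic regression

Claude

*Autonomous unpublished manuscript*

Linear shrinkage of normal means toward their average is admissible, whereas the maximum likelihood estimator (MLE) of three or more means is not. For event probabilities the MLE is known to be admissible. We ask whether the ridge estimators that replace it in a $K\times2$ table are admissible under the mean squared error (MSE). We first determine all admissible linear estimators of $K$ binomial probabilities when every category has at least two subjects. Apart from explicit degenerate cases and one exceptional family, categories must be pooled completely or not at all. With at least two categories and five subjects, the two one-step ridge estimators that shrink toward a common mean are inadmissible for every positive penalty, unless every category has a single subject. Yet each of their coordinates is admissible. We then consider the fully iterated estimators. For every positive penalty and sufficiently large categories, all three standard variants are inadmissible, including the one that shrinks toward 1/2. Finally, for any design with at least four subjects whose covariate vectors are not equidistant from their mean, ridge logistic regression with an unpenalized intercept is inadmissible for all but finitely many penalties.

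**KEYWORDS**
admissibility, binomial distribution, linear estimator, moment problem, reversibility, Stein's paradox

## 1 | INTRODUCTION

An estimator is inadmissible if another estimator has no larger risk at every parameter value and smaller risk at some. For a normal mean vector with identity covariance, Cohen (1966) showed that $\mathbf{Gy}$ is admissible if and only if $\mathbf G$ is symmetric with eigenvalues in $[0,1]$, at most two of which equal 1. Thus the MLE is inadmissible in three or more dimensions, and any fixed amount of shrinkage toward the average restores admissibility. For independent binomial counts, in contrast, the MLE is admissible in every dimension (Johnson, 1971; see also Gutmann, 1982).

Shrinkage is nevertheless widely used for binary outcomes, either through linear rules (Chen & Lei, 2025) or through ridge logistic regression, where a prespecified penalty has been recommended for sparse data (Šinkovec et al., 2021). Blagus and Goeman (2020) studied one-step approximations to three ridge estimators in a $K\times2$ table. They proved that a small enough penalty reduces the MSE at any given parameter value, while every fixed penalty increases it somewhere. Hence neither these estimators nor the MLE dominates the other. We ask a question that this comparison leaves open: does *any* estimator dominate the ridge estimators?

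The one-step estimators are linear in the counts, so the question calls for a binomial version of Cohen's theorem. The closest earlier work is that of Brown and Farrell (1985), who found all admissible linear estimators of a Poisson mean vector from identities satisfied by limits of Bayes rules; see also Dytso et al. (2020). Our starting point is a binomial counterpart of their idea. For finite sample spaces, admissible rules have an abstract description as stepwise Bayes rules (Brown, 1981; Hsuan, 1979), which for one binomial leads to a moment problem (Johnson, 1971; Skibinsky & Rukhin, 1989). LaMotte (1982) treated admissibility within the linear class, and Sackrowitz and Strawderman (1974) proved inadmissibility results for the order-restricted binomial MLE. We know of no earlier explicit classification for several binomials, and of no earlier decision on the ridge estimators beyond the beta-prior case.

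We first give a necessary condition for admissibility that involves only four data sets. We use it to classify linear estimators, and then turn to the fully iterated estimators, for which a second, analytic argument is also needed. A numerical example follows. The proofs are in the Appendices.

## 2 | MODEL AND ASSUMPTIONS

Let $a_k\sim\mathrm{Bin}(n_k,\pi_k)$, $k=1,\dots,K$, be independent, with fixed $n_k\ge1$ and $0<\pi_k<1$. We call $\mathbf a=(a_1,\dots,a_K)^T$ a table. Write $n=\sum_k n_k$, $a_\bullet=\sum_k a_k$ and $\mathbf A=\mathrm{diag}(n_1,\dots,n_K)$, and let $\mathbf e_k$ be the $k$th unit vector. The risk of an estimator $\boldsymbol\delta$ is

$$\mathrm{MSE}(\boldsymbol\delta)=\sum_{k=1}^K E\{\delta_k(\mathbf a)-\pi_k\}^2 .$$

Admissibility always refers to the class of all estimators. The risk is a polynomial in $\boldsymbol\pi$, so weak inequalities between risks extend to $[0,1]^K$.

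Following Blagus and Goeman (2020), we penalize the logits $\boldsymbol\beta$ by $\frac\lambda2\boldsymbol\beta^T\mathbf P_j\boldsymbol\beta$, with fixed $\lambda>0$. For $j=1,2,3$, the quadratic form is respectively

$$\sum_k\beta_k^2,\qquad \sum_{k<K}(\beta_k-\beta_K)^2,\qquad \sum_k(\beta_k-\bar\beta)^2,$$

where $\bar\beta=K^{-1}\sum_k\beta_k$. Estimator 1 shrinks toward 1/2, and Estimators 2 and 3 shrink toward a common mean. We assume $K\ge2$ whenever $j\ne1$. The *one-step* estimators are

$$\hat{\boldsymbol\pi}_1(\lambda)=(\mathbf A+4\lambda\mathbf I)^{-1}(\mathbf a+2\lambda\mathbf 1),\qquad \hat{\boldsymbol\pi}_j(\lambda)=(\mathbf A+4\lambda\mathbf P_j)^{-1}\mathbf a,\quad j=2,3 .$$

The *fully iterated* estimators are $\tilde{\boldsymbol\pi}_j(\lambda)=\sigma(\boldsymbol\beta)$, where $\sigma(t)=1/(1+e^{-t})$ acts coordinatewise and $\boldsymbol\beta$ is the unique solution of

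$$\mathbf a=\mathbf A\sigma(\boldsymbol\beta)+\lambda\mathbf P_j\boldsymbol\beta. \tag{1}$$

When the intercept is unpenalized and $a_\bullet\in\{0,n\}$, all fitted probabilities are set to their limit $a_\bullet/n$.

## 3 | A NECESSARY CONDITION FOR ADMISSIBILITY

A *square* consists of four tables $\mathbf a$, $\mathbf a+\mathbf e_k$, $\mathbf a+\mathbf e_k+\mathbf e_l$ and $\mathbf a+\mathbf e_l$, with $k\ne l$.

**Lemma 1.** *Let $\boldsymbol\delta$ take values in $[0,1]^K$. Assume that the identity*

$$\begin{aligned}&\delta_k(\mathbf a)\,\delta_l(\mathbf a+\mathbf e_k)\,\{1-\delta_k(\mathbf a+\mathbf e_k+\mathbf e_l)\}\,\{1-\delta_l(\mathbf a+\mathbf e_l)\}\\ &\quad=\delta_l(\mathbf a)\,\delta_k(\mathbf a+\mathbf e_l)\,\{1-\delta_l(\mathbf a+\mathbf e_k+\mathbf e_l)\}\,\{1-\delta_k(\mathbf a+\mathbf e_k)\}\end{aligned}\tag{2}$$

*fails on some square. Then $\boldsymbol\delta$ can be changed on that square so that its MSE decreases strictly at every $\boldsymbol\pi\in(0,1)^K$.*

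*Remark 1.* Consider the Markov chain on tables with jump rates

$$q(\mathbf a,\mathbf a+\mathbf e_k)=\delta_k(\mathbf a),\qquad q(\mathbf a,\mathbf a-\mathbf e_k)=1-\delta_k(\mathbf a).$$

Equation (2) is Kolmogorov's reversibility criterion (Kelly, 1979) for a cycle of length four in this chain.

## 4 | LINEAR ESTIMATORS

We call $\boldsymbol\delta(\mathbf a)=\mathbf c+\mathbf{La}$ a linear estimator. *Relabeling* category $k$ means interchanging its events and nonevents, so that $(a_k,\pi_k,\delta_k)$ becomes $(n_k-a_k,1-\pi_k,1-\delta_k)$. This preserves linearity and admissibility.

Category $k$ is *inert* if $\delta_k\equiv0$, or $\delta_k\equiv1$, or $n_k=2$ and $\delta_k=a_k/2$.

**Theorem 1.** *Assume that $n_k\ge2$, $k=1,\dots,K$. A linear estimator is admissible if and only if it takes values in $[0,1]^K$ and, after relabeling some categories, the categories that are not inert can be partitioned into blocks of the following two types.*

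*(i) A pooled block $G$:*
$$\delta_k=u+b\sum_{l\in G}a_l\quad\text{for all }k\in G,$$
*where $b\ge0$ and $u$ is an affine function of the counts in the inert categories.*

*(ii) An exceptional pair $\{k,l\}$: $n_k=n_l=2$ and, for some $0<b'<b$,*
$$\delta_k=\tfrac12+b(a_k-1)+b'(a_l-1),\qquad \delta_l=\tfrac12+b(a_l-1)+b'(a_k-1).$$

*Remark 2.* If all $n_k\ge3$ and $\mathbf L$ is nonsingular, admissibility forces $\mathbf L$ to be diagonal. Such an estimator borrows nothing across categories.

Categories with a single subject allow further admissible estimators, but their structure is still very restricted. The *graph* of $\mathbf L$ joins $k\neq l$ when $L_{kl}$ or $L_{lk}$ is nonzero.

**Theorem 2.** *Let $K\ge2$ and $n\ge5$. Let $\mathbf c+\mathbf{La}$ be admissible, have a connected graph, and take values in $(0,1)^K$ whenever $0<a_\bullet<n$. Then at least one of the following holds.*

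*(i) All $n_k=1$, and the graph is a path or a cycle.*

*(ii) The ratio $|L_{kl}|/(1-L_{kk})$ has one and the same value for all pairs $k\ne l$ and all pairs $k=l$ with $n_k\ge2$.*

For the one-step ridge estimators we obtain the following.

**Corollary 1.** *Let $\lambda>0$.*

*(a) $\hat{\boldsymbol\pi}_1(\lambda)$ is admissible.*

*(b) If $n\ge5$, then $\hat{\boldsymbol\pi}_2(\lambda)$ is inadmissible, and $\hat{\boldsymbol\pi}_3(\lambda)$ is admissible if and only if all $n_k=1$.*

*(c) For $j=2,3$, the $k$th coordinate of $\hat{\boldsymbol\pi}_j(\lambda)$ is admissible among all estimators of $\pi_k$ based on the whole table.*

Part (a) is the familiar beta-prior case and is included for comparison.

*Remark 3.* The bound $n\ge5$ cannot be lowered. For $K=2$ and $n_1=n_2=2$, Estimators 2 and 3 are exceptional pairs and hence admissible.

*Remark 4.* Parts (b) and (c) give a form of Stein's paradox on a finite sample space: every coordinate is admissible, but the vector is not. This does not conflict with Gutmann (1982), where the components use independent data. By (c), a dominating estimator must increase the MSE of some category at some $\boldsymbol\pi$.

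## 5 | FULLY ITERATED RIDGE ESTIMATORS

Lemma 1 does not require linearity, and it also applies to unsaturated models. Attach a covariate vector $\mathbf x_k$ to category $k$, and put $\bar{\mathbf x}=\sum_k n_k\mathbf x_k/n$. Continuous covariates correspond to $n_k=1$.

**Theorem 3.** *(a) Let $n\ge4$, and assume that the distances $\|\mathbf x_k-\bar{\mathbf x}\|$ are not all equal. Fit $\mathrm{logit}\,\pi_k=\gamma_0+\mathbf x_k^T\boldsymbol\gamma$ with penalty $\frac\lambda2\|\boldsymbol\gamma\|^2$. Then the fitted probabilities are inadmissible for all but finitely many $\lambda>0$.*

*(b) Let $n\ge5$. Then $\tilde{\boldsymbol\pi}_2(\lambda)$ is inadmissible for all but finitely many $\lambda>0$. The same holds for $\tilde{\boldsymbol\pi}_3(\lambda)$ if some $n_k\ge2$.*

*In both parts the improvement is strict at every $\boldsymbol\pi\in(0,1)^K$, whether or not the regression model is correct.*

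Estimator 1 treats the categories separately, so it always satisfies (2). Its iterated version fails for another reason, which affects all three estimators and every penalty.

**Theorem 4.** *Fix $K$, $\lambda>0$ and $j\in\{1,2,3\}$. There exists $N_0$ such that $\tilde{\boldsymbol\pi}_j(\lambda)$ is inadmissible whenever $\min_k n_k\ge N_0$. Moreover, the estimator for a smallest category can then be changed so that its own MSE decreases strictly at every $\boldsymbol\pi\in(0,1)^K$.*

*Remark 5.* Theorem 4 includes $K=1$ for $j=1$. Hence the ridge estimator $\delta$ of a single binomial probability, defined by $a-n\delta=\lambda\,\mathrm{logit}\,\delta$, is inadmissible for all large $n$, although its one-step approximation is admissible for every $n$. For Estimator 1, one large category therefore suffices.

The proof represents the estimator as a posterior mean under a signed prior. This prior is negative at some probabilities of order $1/\min_k n_k$, and in large samples the negative part can be detected from the moments that enter the risk.

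## 6 | A NUMERICAL EXAMPLE

Let $K=2$, $n_1=n_2=3$ and $\lambda=3/2$. Then $\hat{\boldsymbol\pi}_3=(2a_1+a_2,\ a_1+2a_2)^T/9$. On the square below, the two sides of (2) equal $96/9^4$ and $75/9^4$. The construction in the proof of Lemma 1 gives the correction $\mathbf g$, which is zero at all other tables.

| $\mathbf a$ | $9\hat{\boldsymbol\pi}_3$ | $\mathbf g(\mathbf a)$ |
|---|---|---|
| (1, 0) | (2, 1) | (6, −11)/3 |
| (2, 0) | (4, 2) | (6, 16)/3 |
| (2, 1) | (5, 4) | (−21, 16)/9 |
| (1, 1) | (3, 3) | (−21, −11)/9 |

Write $p_{ij}=\pi_1^i(1-\pi_1)^{3-i}\pi_2^j(1-\pi_2)^{3-j}$. Then $\mathrm{MSE}(\hat{\boldsymbol\pi}_3)-\mathrm{MSE}(\hat{\boldsymbol\pi}_3-\epsilon\mathbf g)$ equals

$$\frac\epsilon9\big\{(2-471\epsilon)p_{10}+(4-876\epsilon)p_{20}+(8-697\epsilon)p_{21}+(6-562\epsilon)p_{11}\big\}.$$

For $0<\epsilon<2/471$ this is positive at every $\boldsymbol\pi$. The gain is small: with $\epsilon=1/500$ it is about 0.1% of the MSE at $\boldsymbol\pi=(0.5,0.2)^T$.

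## 7 | CONCLUSIONS

For three or more groups of equal size, each with at least two subjects, the normal and binary problems have opposite answers. With normal data the MLE is inadmissible and linear shrinkage toward the common mean is admissible. With binary data the MLE is admissible and this shrinkage is not. Theorem 1 shows that, apart from inert categories and exceptional pairs, no other choice of linear weights makes partial pooling admissible.

Iterating to convergence does not restore admissibility in large samples. It even removes the admissibility of Estimator 1 and of a single coordinate of Estimators 2 and 3. We do not claim that the one-step estimators dominate the iterated ones. Nonlinear partial pooling can be admissible, since any posterior mean under a proper hierarchical prior on $(0,1)^K$ is.

Our results concern fixed penalties, and they do not show that the uniform gains are large enough to matter in practice. The threshold $N_0$ is not explicit, and we do not know whether the exceptional set of penalties in Theorem 3 is empty. When some $n_k=1$, Theorem 2 gives a necessary condition rather than a full classification.

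## APPENDIX A: PROOFS OF LEMMA 1, THEOREMS 1–3 AND COROLLARY 1

Write the probability of a table as $B(\mathbf a)p(\mathbf a)$, where

$$B(\mathbf a)=\prod_k\binom{n_k}{a_k},\qquad p(\mathbf a)=\prod_k\pi_k^{a_k}(1-\pi_k)^{n_k-a_k}.$$

*Proof of Lemma 1.* List the corners cyclically as $\mathbf t_0,\dots,\mathbf t_3$, with indices modulo 4. With $q$ as in Remark 1, put

$$\mathbf d_i=\mathbf t_{i+1}-\mathbf t_i,\qquad f_i=q(\mathbf t_i,\mathbf t_{i+1}),\qquad r_i=q(\mathbf t_{i+1},\mathbf t_i).$$

Since (2) fails, we can orient the square so that $\prod f_i>\prod r_i\geq0$. Choose $r_i'>r_i$ with $\prod r_i'=\prod f_i$. The cyclic system $w_if_i=w_{i-1}r'_{i-1}$ then has a positive solution, and $\eta_i=w_if_i-w_{i-1}r_{i-1}>0$.

The identity $p(\mathbf a)\pi_k=p(\mathbf a+\mathbf e_k)(1-\pi_k)$ gives

$$p(\mathbf t_i)\mathbf d_i^T\{\boldsymbol\delta(\mathbf t_i)-\boldsymbol\pi\}+p(\mathbf t_{i+1})\mathbf d_i^T\{\boldsymbol\delta(\mathbf t_{i+1})-\boldsymbol\pi\}=p(\mathbf t_i)f_i-p(\mathbf t_{i+1})r_i .$$

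Let $\mathbf g(\mathbf t_i)=(w_i\mathbf d_i+w_{i-1}\mathbf d_{i-1})/B(\mathbf t_i)$, and let $\mathbf g=\mathbf 0$ elsewhere. Multiplying the last display by $w_i$ and summing yields $E\,\mathbf g^T(\boldsymbol\delta-\boldsymbol\pi)=\sum_i\eta_ip(\mathbf t_i)$. Hence

$$\mathrm{MSE}(\boldsymbol\delta)-\mathrm{MSE}(\boldsymbol\delta-\epsilon\mathbf g)=\epsilon\sum_ip(\mathbf t_i)\{2\eta_i-\epsilon B(\mathbf t_i)\|\mathbf g(\mathbf t_i)\|^2\}.$$

The terms in braces do not depend on $\boldsymbol\pi$ and are positive for small $\epsilon>0$. □

Any weights with all $\eta_i>0$ will do. Section 6 uses $w=(6,16,21,11)$.

The next two lemmas are versions of the stepwise Bayes argument (Hsuan, 1979; Johnson, 1971).

**Lemma 2.** *Let category $l$ be inert. Then $\boldsymbol\delta$ is admissible if and only if, for each fixed value of $a_l$, its other coordinates are admissible in the problem without category $l$.*

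*Proof.* An improvement for one value of $a_l$ improves $\boldsymbol\delta$, which proves necessity.

Conversely, suppose that $\boldsymbol\delta'\ne\boldsymbol\delta$ has no larger MSE. By relabeling we can ignore the case $\delta_l\equiv1$. Order the values of $a_l$ as $0,1,\dots,n_l$ if $\delta_l\equiv0$, and as $0,2,1$ if $\delta_l=a_l/2$. Let $x$ be the first value at which the two estimators differ.

Divide the MSE difference by $P(a_l=x)$, and let $\pi_l$ tend to the value of $\delta_l$ at $x$. The terms from later values vanish. For all values of the other probabilities we obtain

$$E\Big[(\delta_l'-\delta_l)^2+\sum_{k\ne l}\{(\delta'_k-\pi_k)^2-(\delta_k-\pi_k)^2\}\ \Big|\ a_l=x\Big]\le0 .$$

By strict convexity, an estimator that is no worse than an admissible one equals it. Thus $\delta'_k=\delta_k$ on $\{a_l=x\}$ for $k\ne l$, and the display gives the same for $k=l$. This contradicts the choice of $x$. □

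Call $\boldsymbol\delta$ *layered* if the tables can be partitioned into $\mathcal X_1,\dots,\mathcal X_r$, with σ-finite measures $\mu_i$ on $[0,1]^K$, such that:

- for $\mathbf a\in\mathcal X_i$, we have $0<\int p(\mathbf a)\,d\mu_i<\infty$, and $\boldsymbol\delta(\mathbf a)$ is the posterior mean under $\mu_i$;
- for $\mathbf a$ in any later layer, $\int p(\mathbf a)\,d\mu_i=0$.

**Lemma 3.** *Layered estimators are admissible. Combining layered estimators for disjoint sets of categories gives a layered estimator.*

*Proof.* Let $\mathcal X_i$ be the first layer on which $\boldsymbol\delta'\neq\boldsymbol\delta$. The $\mu_i$-integral of $\mathrm{MSE}(\boldsymbol\delta')-\mathrm{MSE}(\boldsymbol\delta)$ equals

$$\sum_{\mathbf a\in\mathcal X_i}B(\mathbf a)\|\boldsymbol\delta'(\mathbf a)-\boldsymbol\delta(\mathbf a)\|^2\int p(\mathbf a)\,d\mu_i>0.$$

For the second claim, use product measures and order the products of layers lexicographically. □

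**The square condition for linear estimators.** Let $\mathbf c+\mathbf{La}$ be admissible, with all $L_{kk}<1$. Its values lie in $[0,1]^K$, since truncation would otherwise improve it. Code the outcome of subject $i$ as $s_i=\pm1$, and put $s_0=1$. If subject $i$ is in category $k$, then

$$2\delta_k-1=L_{kk}s_i+(1-L_{kk})H_i,\qquad H_i=\sum_{m\in\{0,\dots,n\}\setminus\{i\}}J_{im}s_m .$$

Here $J_{im}=L_{kl}/(1-L_{kk})$ if subject $m$ is in category $l$, and $J_{i0}$ accounts for the constant. The rate $q$ of the move that changes $s_i$ is $\frac12(1-L_{kk})(1-s_iH_i)$. It is always nonnegative, so

$$\sum_{m\ne i}|J_{im}|\le1. \tag{A1}$$

Fix subjects $i\ne j$, and write $J=J_{ij}$ and $J'=J_{ji}$. For $m\in\{0,\dots,n\}\setminus\{i,j\}$, put $u_m=J_{im}$ and $v_m=J_{jm}$. Let $U=\sum u_ms_m$ and $V=\sum v_ms_m$. If $i$ and $j$ lie in different categories, (2) reads

$$\{(1-J)^2-U^2\}\{(1+J')^2-V^2\}=\{(1+J)^2-U^2\}\{(1-J')^2-V^2\}.$$

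This simplifies to

$$J'(1+J^2-U^2)=J(1+J'^2-V^2). \tag{A2}$$

If they lie in the same category, (A2) also holds, because $J=J'$ and $U=V$. Since (A2) holds for all signs, comparing coefficients gives

$$J'u_mu_{m'}=Jv_mv_{m'},\qquad m\ne m'. \tag{A3}$$

We record two consequences.

**(F1)** If $J\ne0=J'$, then $V^2\equiv1$. Hence exactly one $v_m$ is nonzero, and it equals $\pm1$.

**(F2)** Suppose that $0<|JJ'|<1$ and $V=tU$ with $t^2=J'/J$. Then (A2) becomes $(J'-J)(1-JJ')=0$. Hence $J=J'$ and $t=\pm1$.

*Proof of Theorem 1 (necessity).* The range condition gives $L_{kk}\le1/2$, so the preceding discussion applies.

We also have $L_{kk}\ge0$. Otherwise fix the other counts, and write $\delta_k=u+ba_k$ with $b<0$. With $p_0=u/(1-n_kb)$, its conditional MSE is

$$(1-n_kb)^2(\pi_k-p_0)^2+b^2n_k\pi_k(1-\pi_k),$$

which exceeds that of the constant $p_0$.

Now let $L_{kl}\ne0$ with $k\ne l$. Take distinct subjects $i,i'$ in category $k$ and $j,j'$ in category $l$. Put $\alpha=J_{ii'}\geq0$ and $\alpha'=J_{jj'}\geq0$. Then

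$$(u_{i'},v_{i'})=(\alpha,J'),\qquad (u_{j'},v_{j'})=(J,\alpha').$$

*Case 1: $J'=0$.* Apply (F1). The coefficients in $V$ from category $k$ vanish. Those from any third category occur at least twice, so they vanish as well. There remain two possibilities. Either $v_0=\pm1$ and $\alpha'=0$, so that $\delta_l\equiv0$ or $\delta_l\equiv1$. Or $v_0=0$, $n_l=2$ and $\alpha'=1$, so that $\delta_l=a_l/2$. Thus $l$ is inert.

In the remaining cases $J'\ne0$. Then (A3) for the pair $(i',j')$ gives $\alpha=\alpha'$, that is, $L_{kk}=L_{ll}$. Also $|J|,|J'|\le1/2$ by (A1).

*Case 2: $J'\neq0$, and $(u_m,v_m)\ne(0,0)$ for some $m\notin\{i,j,i',j'\}$.* Pairing any such $m$ with $i'$ and with $j'$ in (A3) gives

$$\alpha u_m=Jv_m,\qquad J'u_m=\alpha v_m.$$

Hence $u_m\ne0$, $\alpha\ne0$, and $v_m=tu_m$ with $t=\alpha/J=J'/\alpha$. The relation $v_m=tu_m$ also holds for $m=i',j'$. Thus $V=tU$ and $t^2=J'/J$. By (F2), $J=J'$ and $t=\pm1$. Comparing coefficients now gives $2\delta_l-1=t(2\delta_k-1)$, so $\delta_l=\delta_k$ or $\delta_l=1-\delta_k$.

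*Case 3: $J'\neq0$, and there is no such $m$.* Then $n_k=n_l=2$, $u_0=v_0=0$, and $\delta_k,\delta_l$ depend on no other category. The constant terms of (A2) give $(J'-J)(1-\alpha^2)=0$. By (A1), $\alpha<1$, so $J=J'$. After relabeling, the pair has the form in (ii) with $b'>0$.

Interchanging $\delta_k$ and $\delta_l$ lowers the MSE by $4(b'-b)(\pi_k-\pi_l)^2$. Hence $b'\le b$. If $b'=b$, the pair is a pooled block.

By Case 1, the relation $L_{kl}\ne0$ is symmetric on the categories that are not inert. Take its connected components as blocks. A pair from Case 3 is a whole component. In any other component, Case 2 shows that all coordinates coincide after relabeling and that all diagonal entries of $\mathbf L$ agree. All entries of $\mathbf L$ within the component therefore equal one number $b\ge0$, which is form (i). □

*Proof of Theorem 1 (sufficiency).* By Lemma 2, we may fix the counts of the inert categories and delete these categories. We may do the same for any coordinate that thereby becomes identically 0 or 1. By Lemma 3, it then suffices to show that each remaining block is layered.

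*Pooled blocks.* Let the block have $N$ subjects. If $b=0$, use the point mass at which all its probabilities equal $u\in(0,1)$. If $b>0$, put $\alpha_0=u/b$ and $\alpha_1=(1-u-Nb)/b$. Both are nonnegative by the range condition. Give all categories of the block a common probability $t$, with measure $t^{\alpha_0-1}(1-t)^{\alpha_1-1}dt$. If $\alpha_0=0$, put the table without events in an earlier layer, with a point mass at $t=0$. Treat $\alpha_1=0$ symmetrically. The posterior means are as required. This argument does not need $n_k\ge2$.

*Exceptional pairs.* The range condition is $b+b'\le1/2$. Use coordinates $(x,y)=(2\pi_k-1,2\pi_l-1)$. Put $t=b'/(1-b)\in(0,1)$ and $S=t^2+b(1-t^2)$. Then

$$S\pm t=(1\pm t)(b\pm b')>0,\qquad 1-2S+t^2=(1-2b)(1-t^2)>0.$$

Hence there is $(x,y)\in(-1,1)^2$ with $xy=t$ and $x^2+y^2=2S$. Put equal masses at $\pm(x,y)$ and $\pm(y,x)$.

At the table $(1,1)$, the posterior mean is $(0,0)$ by symmetry. At $(2,1)$, the likelihood is proportional to $(1+x)^2(1-y^2)$, and the posterior mean is

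$$\frac{\big(2(S-t^2),\ 2t(1-S)\big)}{1-t^2}=(2b,2b').$$

Both values are as required. At $(2,2)$ and $(2,0)$, the posterior means are $(m_+,m_+)$ and $(m_-,-m_-)$, where

$$m_\pm=\frac{2(b\pm b')(1\pm t)}{1\pm t+2(b\pm b')}<2(b\pm b').$$

Equal masses added at the parameter points $\pm(1,1)$ affect only the tables $(2,2)$ and $(0,0)$. They raise $m_+$ continuously toward 1, so they can be chosen to give $m_+=2(b+b')$ if $b+b'<1/2$. If $b+b'=1/2$, use these two masses and these two tables as a first layer instead. In the same way, masses at $\pm(1,-1)$ give $m_-=2(b-b')<1$. The other tables follow by symmetry. □

*Proof of Theorem 2.* If $L_{kk}\ge1$, the range condition forces $n_k=1$ and $\delta_k=a_k$, which is excluded by assumption. So all $L_{kk}<1$.

Suppose that $J_{ij}\ne0=J_{ji}$. By (F1), $H_j=\pm s_m$ for some $m$. The estimate for subject $j$ is then 0 or 1 whenever $s_j=H_j$. This occurs for some table with $0<a_\bullet<n$, a contradiction. Thus $J_{ij}\ne0$ defines an undirected graph on the $n$ subjects, and this graph is connected.

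If all its degrees are at most two, it is a path or a cycle. Two subjects of one category have the same neighbors among the remaining subjects. That is impossible in a path or cycle with at least five vertices, so (i) holds.

Otherwise, let $i$ have at least three neighbors, and let $j$ be one of them. By (A3), every other neighbor of $i$ is a neighbor of $j$. Then $j$ has at least three neighbors, so the reverse inclusion holds too. By connectedness, the graph is complete.

For any $i\ne j$, the ratios $v_m/u_m$ over the $n-2\ge3$ other subjects have all pairwise products equal to $J'/J$. They therefore equal a common $t$, with $t^2=J'/J$. Equation (A3) with $m'=0$ gives $v_0=tu_0$, and (A1) gives $|JJ'|<1$. By (F2), $J_{ij}=J_{ji}$ and $|J_{im}|=|J_{jm}|$ for all distinct subjects $i,j,m$. Hence all $|J_{ij}|$ agree, which is (ii). □

*Proof of Corollary 1.* (a) The estimator is the posterior mean under independent $\mathrm{Beta}(2\lambda,2\lambda)$ priors.

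(b) The matrix $\mathbf A+4\lambda\mathbf P_j$ is symmetric, positive definite and irreducible, with nonpositive off-diagonal entries. Its inverse $\mathbf L$ is therefore symmetric with positive entries. Also $\mathbf{LA1}=\mathbf 1$, so all estimates lie in $(0,1)$ when $0<a_\bullet<n$.

Assume admissibility. The graph is complete, so Theorem 2(i) is impossible and (ii) holds. By symmetry of $\mathbf L$, its diagonal entries agree, and so do its off-diagonal entries. If some $n_k\ge2$, these two values coincide, contradicting nonsingularity. Thus all $n_k=1$ and $K\ge5$. Moreover $\mathbf L^{-1}$ has constant diagonal. This excludes $j=2$, since the diagonal of $\mathbf P_2$ is $(1,\dots,1,K-1)$.

It remains to treat $j=3$ with all $n_k=1$, where $\delta_k=(a_k+4\lambda a_\bullet/n)/(1+4\lambda)$. The first layer consists of the two constant tables, with masses at $\boldsymbol\pi=\mathbf 0$ and $\boldsymbol\pi=\mathbf 1$. For the other tables, give $t$ the measure $dt/\{t(1-t)\}$, and let the $\pi_k$ be independent $\mathrm{Beta}(4\lambda t,4\lambda(1-t))$ given $t$. The posterior of $t$ is $\mathrm{Beta}(a_\bullet,n-a_\bullet)$, so the posterior mean of $\pi_k$ is $\delta_k$. Apply Lemma 3.

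(c) Replace all other coordinates by 0, making those categories inert. Since $L_{kk}>0$, the resulting estimator is admissible by Lemma 2 and the argument for pooled blocks. An improvement of the $k$th coordinate would contradict this. □

*Proof of Theorem 3.* Write $\boldsymbol\delta$ for the fitted probabilities. Take a square on which $0<a_\bullet<n$ at all four corners, and put

$$r_k(\mathbf a)=\log\frac{\delta_k(\mathbf a)}{1-\delta_k(\mathbf a+\mathbf e_k)},\qquad D(\lambda)=r_k(\mathbf a)+r_l(\mathbf a+\mathbf e_k)-r_k(\mathbf a+\mathbf e_l)-r_l(\mathbf a).$$

Equation (2) says that $D(\lambda)=0$. By the implicit function theorem, $D$ is real analytic on $(0,\infty)$. Its zero set is definable in the real field with exponentiation, and every such subset of the line is a finite union of points and intervals (Wilkie, 1996). Hence $D$ vanishes identically or has finitely many zeros. By Lemma 1, it suffices to find a square with $D\not\equiv0$.

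(a) Centering the covariates does not change the fit, so let $\bar{\mathbf x}=\mathbf 0$. Put $G_{kl}=\mathbf x_k^T\mathbf x_l$ and $\epsilon=1/\lambda$. The score equations are

$$\boldsymbol\gamma=\epsilon\sum_k\mathbf x_k(a_k-n_k\delta_k),\qquad \sum_k(a_k-n_k\delta_k)=0 .$$

By the implicit function theorem at $\epsilon=0$ and the centering, the fitted logits are $\mathrm{logit}(a_\bullet/n)+\epsilon(\mathbf{Ga})_k+O(\epsilon^2)$. Therefore

$$r_k(\mathbf a)=\log\frac{a_\bullet}{n-a_\bullet-1}+\frac\epsilon n\big\{(n+1)(\mathbf{Ga})_k+(a_\bullet+1)G_{kk}\big\}+O(\epsilon^2).$$

It follows that $D=\epsilon(G_{ll}-G_{kk})/n+O(\epsilon^2)$. Choose $k,l$ with $G_{kk}\ne G_{ll}$, and a square in these directions whose lowest corner has $a_\bullet=1$. Since $n\ge4$, such a square exists and has $0<a_\bullet<n$ at all corners.

(b) Estimator 3 corresponds to $\mathbf x_k=\mathbf e_k$. Then $\|\mathbf x_k-\bar{\mathbf x}\|^2=1-2n_k/n+\|\bar{\mathbf x}\|^2$, so (a) applies unless all $n_k$ agree. Estimator 2 corresponds to $\mathbf x_k=\mathbf e_k$ for $k<K$ and $\mathbf x_K=\mathbf 0$. Here (a) applies unless $K=2$ and $n_1=n_2$, in which case $\tilde{\boldsymbol\pi}_2(\lambda)=\tilde{\boldsymbol\pi}_3(2\lambda)$.

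It remains to treat Estimator 3 with all $n_k=N\ge2$ and $KN\ge5$. Let $\lambda\to0$, and put $\ell=\log(1/\lambda)$. Compare the maximizer with the vector of empirical logits in which $\pm\infty$ is replaced by $\pm\ell$. This vector has log-likelihood within $O(\lambda)$ of the supremum and penalty $O(\lambda\ell^2)$. Hence $\beta_k-\bar\beta=O(\ell)$, and (1) gives

$$a_k-N\delta_k=\lambda(\beta_k-\bar\beta)=O(\lambda\ell). \tag{A4}$$

Suppose that $D\equiv0$ on the square with $\mathbf a=\mathbf e_1$, $k=1$ and $l=2$. Then (2) and (A4) give

$$\frac{\delta_2(2\mathbf e_1)}{\delta_2(\mathbf e_1)}=\frac{1-\delta_1(2\mathbf e_1)}{1-\delta_1(2\mathbf e_1+\mathbf e_2)}\{1+O(\lambda\ell)\}. \tag{A5}$$

At the tables $\mathbf e_1$ and $2\mathbf e_1$, symmetry and (A4) give $N\delta_2=\lambda(\beta_1-\beta_2)/K$.

If $N\ge3$, the right side of (A5) is $1+O(\lambda\ell)$. Between these two tables, $\beta_2$ then changes by $O(\lambda\ell)$ and $\beta_1-\beta_2$ changes by $O(\lambda\ell^2)$. But the change in $\beta_1$ tends to $\mathrm{logit}(2/N)-\mathrm{logit}(1/N)\ne0$, a contradiction.

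If $N=2$, then $K\ge3$. In each table in (A5), the categories without events share the smallest logit, and $\bar\beta-\beta_k\to\infty$ for them. By (A4), $\lambda\le N\delta_k=O(\lambda\ell)$, so $\beta_k/\ell\to-1$. Similarly $\beta_k/\ell\to1$ if $a_k=2$, while $\beta_k/\ell\to0$ if $a_k=1$. By (A4), the left side of (A5) tends to 2 and the right side tends to $(2K-2)/(2K-3)<2$. This is again a contradiction. □

## APPENDIX B: PROOF OF THEOREM 4

In this appendix, $\pi$ without a subscript is the circle constant and $i$ is the imaginary unit. Let category 1 be a smallest one, and put

$$N=n_1,\qquad \mathbf P=\mathbf P_j,\qquad \kappa=\lambda P_{11}>0,\qquad \ell=\log N.$$

Positive constants $c,C$ may change from line to line and do not depend on the sample sizes. Throughout, $N$ is large, and limits are along an arbitrary sequence of sample sizes with $N\to\infty$.

Fix $a_k=\lfloor n_k/2\rfloor$ for $k\ge2$. Let $\beta(x)$ be the fitted logit of category 1 when $a_1=x$, and let $\delta(x)=\sigma(\beta(x))$. It suffices to improve $\delta$ strictly at every $p$, as an estimator of $p$ from $x\sim\mathrm{Bin}(N,p)$. The estimator is left unchanged at all other tables.

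**Lemma 4.** *There are a constant $z_0$ and holomorphic functions $\theta_N$ on the strip $S_N=\{z_0<\operatorname{Re}z<N+2\kappa\ell-z_0\}$, real on the real axis, with the following properties.*

*(a) $\theta_N(x+\kappa\ell)=\beta(x)+\ell$ and $|N\delta(x)-x|\le C\ell$ for $x=0,\dots,N$.*

*(b) $|\operatorname{Im}\theta_N|<\pi$ and $|\theta_N-\ell|\le\ell+C$.*

*(c) $\operatorname{Im}\theta_N(z)\ge0$ if $\operatorname{Im}z\ge1$, and $\operatorname{Im}\theta_N(z)\ge1$ if $\operatorname{Im}z\ge2|\operatorname{Re}z|+C$.*

*(d) $\theta_N\to\theta$ locally uniformly on $\operatorname{Re}z>z_0$, where $e^{\theta(z)}+\kappa\theta(z)=z$.*

*Proof.* Consider $F(\zeta)=N\sigma(\zeta-\ell)+\kappa\zeta$ on $|\operatorname{Im}\zeta|<\pi$. It satisfies $F(2\ell-\zeta)=N+2\kappa\ell-F(\zeta)$. At boundary points $\zeta=t\pm i\pi$ with $t<\ell$,

$$\operatorname{Re}F=-\frac{e^t}{1-e^t/N}+\kappa t\le z_*:=\kappa\log\kappa-\kappa .$$

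For $t>\ell$, symmetry gives $\operatorname{Re}F\ge N+2\kappa\ell-z_*$. Also $F\to\infty$ at $\ell\pm i\pi$ and as $\operatorname{Re}\zeta\to\pm\infty$. Thus $F$ is proper over the strip $z_*<\operatorname{Re}z<N+2\kappa\ell-z_*$, and it takes all values in this strip equally often, counting multiplicity.

The imaginary parts of $F(\zeta)$ and $\zeta$ have the same sign, and $F'>0$ on the real line. So each real value is taken exactly once. Hence $F$ has a holomorphic inverse $\Theta$ on the strip.

If $\operatorname{Re}\zeta\le0$, then $|N\sigma(\zeta-\ell)|\le2$. This gives $\operatorname{Re}\Theta\ge-C$ and, by symmetry, $\operatorname{Re}\Theta\le2\ell+C$.

If $|\operatorname{Im}\Theta(z)|\le1$, then $\mu=N\sigma(\Theta(z)-\ell)$ has $|\arg\mu|\le1$. Therefore

$$|\operatorname{Im}z|\le2\operatorname{Re}\mu+\kappa\le2|\operatorname{Re}z|+C .$$

Put $z_0=z_*+1$. With $z=x+\kappa\ell$ and $\zeta=\beta_1+\ell$, the equations (1) become

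$$\zeta=\Theta\Big(z-\lambda\sum_{l\ge2}P_{1l}\beta_l\Big),\qquad \beta_k=\mathrm{logit}\frac{a_k-\lambda P_{k1}(\zeta-\ell)-\lambda\sum_{l\ge2}P_{kl}\beta_l}{n_k},\quad k\ge2 .$$

Choose $r>0$ with $\lambda r\sum_{l\ge2}|P_{1l}|<1$. For $z\in S_N$, substitute the first equation into the others. This defines a holomorphic map of $(\beta_k)_{k\ge2}$ from the polydisc of radius $r$ into that of radius $C\ell/N$. By Cauchy's estimates, it is a contraction on the closed polydisc of radius $r/2$, uniformly in $z$. Its fixed point is therefore holomorphic in $z$, real for real $z$, and $O(\ell/N)$.

Let $\theta_N(z)$ be the corresponding $\zeta$. For $K=1$, simply take $\theta_N=\Theta$. Parts (b) and (c) follow from the bounds on $\Theta$. Part (a) follows from uniqueness of the real solution of (1) and from the first equation in (1).

For real $z$, part (d) holds because $F$ is increasing and $F(\zeta)\to e^\zeta+\kappa\zeta$ locally uniformly. The $\theta_N$ have bounded imaginary parts and are bounded at one real point, so they are locally bounded. Vitali's theorem completes the proof. □

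We next construct the signed prior. Put $z_1=z_0+2$ and $I_N=[z_1,\ N+2\kappa\ell-z_1]$.

**Lemma 5.** *There are continuous real functions $\rho_N$ such that $M_N(\xi)=\int e^{\xi v}\rho_N(v)\,dv$ converges absolutely and is positive in the interior of $I_N$, and the following hold.*

*(a) If $\xi-1$ and $\xi+1$ are interior to $I_N$, then*
$$M_N(\xi+1)=e^{\theta_N(\xi)}M_N(\xi),\qquad \int e^{\xi v}|\rho_N(v)|\,dv\le N^CM_N(\xi).$$

*(b) $M_N(\kappa\ell)\le e^{C\ell^2}$.*

*(c) $\rho_N$ converges locally uniformly to a continuous function $\rho$ that is negative somewhere.*

*Proof.* Let $\Phi_N$ be the primitive of $\theta_N$ with $\Phi_N(z_1)=0$. The harmonic function $\operatorname{Im}\theta_N$ is bounded, so $|\theta_N'|\le C$ at distance at least 1/2 from the boundary of $S_N$. At such points $|\Phi_N(z)|\le C(1+|z|^2)$.

We use a classical formula for solving difference equations (Nörlund, 1924). For $\operatorname{Re}z$ in a neighborhood of $I_N$, define

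$$M_N(z)=\exp\int_{-\infty}^\infty\Phi_N(z-\tfrac12+is)\,w(s)\,ds,\qquad w(s)=\frac{\pi}{2\cosh^2(\pi s)}.$$

Here $w$ is an even probability density, so $M_N$ is holomorphic and positive on the real axis. Integrate $\Phi_N(z+\zeta)\pi^2/\sin^2(\pi\zeta)$ around the strip $|\operatorname{Re}\zeta|\le1/2$. The only residue is $\theta_N(z)$, which gives $M_N(z+1)=e^{\theta_N(z)}M_N(z)$.

By Lemma 4(b), $|(\log M_N)'|\le C\ell$. Since $\log M_N(z_1)=O(1)$, part (b) follows.

For $\xi\in I_N$, the function $R(t)=\operatorname{Re}\Phi_N(\xi-\frac12+it)$ is even, with derivative $-\operatorname{Im}\theta_N(\xi-\frac12+it)$. By Lemma 4(b,c), it is $\pi$-Lipschitz and satisfies $R(t)-R(0)\le C-(|t|-2|\xi|)_+$. Hence

$$|M_N(\xi+it)|\le CM_N(\xi)\exp\{-(|t|-2|\xi|)_+\}. \tag{B1}$$

Define

$$\rho_N(v)=\frac1{2\pi}\int_{-\infty}^\infty M_N(\xi+it)\,e^{-(\xi+it)v}\,dt .$$

This function is real and continuous. By Cauchy's theorem, it does not depend on $\xi\in I_N$. By (B1),

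$$|\rho_N(v)|\le C(1+|\xi|)M_N(\xi)e^{-\xi v},\qquad \xi\in I_N. \tag{B2}$$

Fourier inversion shows that $M_N(z)=\int e^{zv}\rho_N(v)\,dv$ when $\operatorname{Re}z$ is interior to $I_N$. To finish (a), apply (B2) at $\xi+1$ for $v>0$ and at $\xi-1$ for $v<0$, and use $M_N(\xi\pm1)\le N^CM_N(\xi)$.

By Lemma 4(d) and dominated convergence, $M_N$ converges to a holomorphic function $M$ without zeros on $\operatorname{Re}z>z_1$. By (B1), $\rho_N$ converges locally uniformly to a function $\rho$. Bound (B2) passes to the limit, and on this half-plane

$$M(z)=\int e^{zv}\rho(v)\,dv,\qquad M(z+1)=e^{\theta(z)}M(z).$$

Suppose that $\rho\ge0$. The real solution $\theta$ of $e^\theta+\kappa\theta=z$ is analytic on the whole real line. The recurrence therefore continues $M$ analytically along that line.

The integral over $v>0$ is entire. By Landau's theorem, the Laplace transform of a nonnegative function is singular at its abscissa of convergence, if that abscissa is finite (Widder, 1941, Chapter II, Theorem 5b). Thus the integral over $v<0$ also converges everywhere, and $M$ is entire.

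Consequently $\omega(z)=M(z+1)/M(z)$ is meromorphic in the plane. It equals $e^{\theta(z)}$ on a half-plane, so it is nonconstant and satisfies

$$\omega'\,(\omega+\kappa)=\omega .$$

Comparing orders on the two sides shows that $\omega$ has neither poles nor zeros. The equation also excludes the value $-\kappa$. This contradicts Picard's theorem, which proves (c). □

*Proof of Theorem 4.* For bounded measurable $f$ on $[0,1]$, define

$$\Lambda f=\int f\Big(\frac{e^v}{N+e^v}\Big)\Big(1+\frac{e^v}N\Big)^{N+1}e^{\kappa\ell v}\rho_N(v)\,dv .$$

For $x=0,\dots,N+1$, put

$$m_x=\Lambda\{p^x(1-p)^{N+1-x}\}=N^{-x}M_N(x+\kappa\ell)>0.$$

By Lemmas 4(a) and 5(a),

$$\frac{m_{x+1}}{m_x}=\frac{\delta(x)}{1-\delta(x)},\qquad x=0,\dots,N. \tag{B3}$$

*Step 1: the total variation of $\Lambda$ is at most $e^{C\ell^2}$.* By the binomial theorem and Lemma 5(a), it is at most $N^C\sum_x\binom{N+1}xm_x$. By (B3), consecutive terms of this sum have ratio

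$$\frac{N\delta(x)}{x+1}\cdot\frac{N+1-x}{N-N\delta(x)}.$$

Lemma 4(a,b) gives $|N\delta(x)-x|\le C_1\ell$ and $N-N\delta(x)\ge c$. The first factor is thus at most $1+C\ell/(x+1)$. The second is at most $1+C\ell/(N-x)$ when $N-x\ge2C_1\ell$, and at most $C\ell$ for the remaining $O(\ell)$ values of $x$. Every partial product of the ratios is therefore at most $e^{C\ell^2}$. Lemma 5(b) bounds $m_0$, and the claim follows.

*Step 2: there is a polynomial $Q$ of degree at most $N/2$ with $\Lambda Q^2<0$.* By Lemma 5(c), $\rho(2\log y)<0$ on some interval $[y_0,y_1]\subset(0,\infty)$. Let $\phi(y)=\exp[-1/\{(y-y_0)(y_1-y)\}]$ inside this interval, and let $\phi=0$ elsewhere. This standard bump function satisfies $|\phi^{(r)}|\le C^{r+1}(r!)^2$.

Write $p=\sin^2\alpha$ with $0\le\alpha\le\pi/2$, and put

$$g=\phi(y)\,y^{-\kappa\ell},\qquad y=\sqrt N\,\alpha.$$

On the support of $g$, we have $e^v=N\tan^2\alpha=y^2\{1+O(1/N)\}$. Hence $y^{-2\kappa\ell}e^{\kappa\ell v}\to1$ uniformly there, and

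$$\Lambda g^2\longrightarrow\int\phi(e^{v/2})^2\exp(e^v)\,\rho(v)\,dv<0. \tag{B4}$$

Extend $g$ to an even function of $\alpha$ with period $\pi$. The factor $y^{-\kappa\ell}$ is bounded by $N^C$ on a fixed complex neighborhood of $[y_0,y_1]$. Cauchy's estimates and Leibniz's rule give

$$\Big|\frac{d^rg}{d\alpha^r}\Big|\le N^C(C\sqrt N)^r(r!)^2.$$

Let $Q$ be the part of the Fourier series of $g$ consisting of the terms $\cos(2m\alpha)$ with $m\le N/2$. Since $\cos2\alpha=1-2p$, this is a polynomial in $p$ of degree at most $N/2$. Integrating by parts $r\ge2$ times in the omitted coefficients gives

$$\sup|Q-g|\le N^C\big(Cr^2/\sqrt N\big)^r .$$

Take $r=\lfloor cN^{1/4}\rfloor$ with $c$ small. Since $|g|\le N^C$, we obtain $\sup|Q^2-g^2|\le e^{-cN^{1/4}}$. By Step 1,

$$|\Lambda Q^2-\Lambda g^2|\le e^{C\ell^2-cN^{1/4}}\to0 .$$

Together with (B4), this gives $\Lambda Q^2<0$ for large $N$.

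*Step 3: construction of the improvement.* We have $\Lambda1=\sum_x\binom{N+1}xm_x>0$. Hence there is $\eta>0$ with $\Lambda(Q^2+\eta)=0$. Consider the polynomials

$$\psi_x(p)=\binom Nxp^x(1-p)^{N-x}\{\delta(x)-p\},\qquad x=0,\dots,N.$$

By (B3), $\Lambda\psi_x=\binom Nx[\delta(x)m_x-\{1-\delta(x)\}m_{x+1}]=0$. The $\psi_x$ vanish to different orders at $p=0$, so they are linearly independent. They therefore span the kernel of $\Lambda$ on the polynomials of degree at most $N+1$.

Thus $Q^2+\eta=\sum_xh(x)\psi_x$ for some function $h$. Equivalently,

$$E[h(x)\{\delta(x)-p\}]=Q(p)^2+\eta\quad\text{for all }p .$$

Replacing $\delta$ by $\delta-\epsilon h$ lowers the MSE by at least $2\epsilon\eta-\epsilon^2\max_xh(x)^2$. For small $\epsilon>0$ this is positive, simultaneously for all $p$. □
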